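# THE PRICE OF COMBINING CONVEX-CONSTRAINED DENOISERS GROWS WITH THE DIMENSION

Claude

*Autonomous unpublished manuscript*

An image with $n$ pixels, observed in white Gaussian noise of known variance $\sigma^2$, can be denoised by projecting the data onto a convex constraint set. Given $m$ candidate sets, one would like to do as well as the best of them. For affine sets, this is known to cost an additive term of order at most $\sigma^2\log m$ in the mean square error, whatever $n$ may be. We prove that no such guarantee exists for convex sets. For every large $n$, there are two compact convex sets such that every estimator exceeds the risk of the better projection by at least $c\sigma^2n^{1/4}$ at some image. For $m$ sets, the worst-case price is at least of order $\sigma^2\min\{n,n^{1/4}(\log m)^{3/4}\}$ and at most of order $\sigma^2\sqrt{n\log m}$. The exact exponent is left open. The sets are built from spiked random matrices just below their detection threshold.

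*Keywords:* aggregation; convex constraint; image denoising; oracle inequality; projection; random matrix.

*AMS Subject Classification:* 62C20, 62G05, 60B20, 94A08

## 1. Introduction

Consider the recovery of an image $\overline x\in\mathbb R^n$ from the observation

$$y=\overline x+\sigma u,\qquad u\sim\mathcal N(0,\mathrm{Id}),\tag{1.1}$$

where $\sigma>0$ is known. If prior information is encoded in a nonempty closed convex set $S$, the maximum likelihood estimate is the projection

$$P_Sy=\operatorname*{argmin}_{x\in S}\|x-y\|^2.\tag{1.2}$$

The difficulty lies in choosing $S$. Combettes and Pesquet [5] took intersections of Besov balls in several wavelet bases and found that the result depends strongly on the radii. This led them to calibrate constraints on the data by means of Stein's identity. Their work raises a general question: to what extent can the data replace the knowledge of the right constraint?

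Let $S_1,\dots,S_m$ be the candidate sets, and let $\mathsf R(T,x)=\mathsf E\|T(x+\sigma u)-x\|^2$ be the risk of an estimator $T$. One seeks an estimator which satisfies a *sharp oracle inequality*

$$(\forall x\in\mathbb R^n)\quad \mathsf R(T,x)\le\min_{1\le i\le m}\mathsf R(P_{S_i},x)+\sigma^2\Delta.\tag{1.3}$$

If the sets are affine subspaces, this is possible with $\Delta=O(\log m)$ in every dimension [2,14].

We show that this principle fails for convex sets. For every large $n$, there are two compact convex sets for which (1.3) forces $\Delta\ge cn^{1/4}$, where $c>0$ is an absolute constant. No restriction is placed on $T$. It need not be a combination of the two projections, and its computational cost is unlimited. The sets come from a probabilistic construction, and we make no such claim about specific families such as Besov balls.

Section 2 formalizes the problem and reviews earlier work. The two sets are constructed in Section 3. Section 4 gives lower and upper bounds for $m$ sets, extends the two-set lower bound to polyhedral cones and norm balls, and draws a consequence for data-dependent constraints.

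## 2. Aggregation model and previous work

### 2.1. *Notation*

By scaling, we take $\sigma=1$ from now on. The scalar product of $\mathbb R^n$ is $\langle\cdot\mid\cdot\rangle$, and $\varphi_\tau$ is the density of $\mathcal N(0,\tau\,\mathrm{Id})$. An estimator is a Borel map from $\mathbb R^n$ to $\mathbb R^n$. By Jensen's inequality, averaging out any auxiliary randomness does not increase the risk, so our results also cover randomized estimators.

The real vector space $\mathbb H_N$ of Hermitian $N\times N$ matrices carries the scalar product $\operatorname{tr}(AA')$ and the associated norm $\|\cdot\|_F$. For matrices and linear maps, $\|\cdot\|$ is the operator norm. A GUE matrix is a random element of $\mathbb H_N$ with density proportional to $\exp(-N\|W\|_F^2/2)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2. *The price of aggregation*

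The best remainder that can be guaranteed in (1.3) is

$$\Delta(n,m)=\sup_{S_1,\dots,S_m}\ \inf_T\ \sup_{x\in\mathbb R^n}\Big(\mathsf R(T,x)-\min_i\mathsf R(P_{S_i},x)\Big),\tag{2.4}$$

where the sets are nonempty, closed, and convex. If a leading constant $1+\varepsilon$ is accepted, the best dimension-free remainder is

$$K(\varepsilon,m)=\sup_{n}\ \sup_{S_1,\dots,S_m}\ \inf_T\ \sup_{x\in\mathbb R^n}\Big(\mathsf R(T,x)-(1+\varepsilon)\min_i\mathsf R(P_{S_i},x)\Big).\tag{2.5}$$

### 2.3. *Previous work*

The aggregation of fixed vectors, or of estimators computed from independent data, was studied by Nemirovski [15] and Tsybakov [21]. Leung and Barron [14] showed that projections onto linear subspaces can be aggregated on the same data with remainder $4\log m$. Affine estimators were then treated in [6,7]. Bellec [2] obtained a remainder $O(\log m)$ for all affine estimators whose linear parts are bounded in operator norm; see [17] for recent developments.

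For nonlinear estimators, the closest work is that of Bellec and Zhang [3]. They showed that minimizing Stein's unbiased risk estimate over a fixed number of Lipschitz estimators gives a remainder $O(\sqrt n)$. They also gave an example in which this order cannot be improved for that selection rule. Such an example leaves open what other procedures can achieve, since selection is already suboptimal for fixed vectors. To our knowledge, no lower bound that grows polynomially with $n$ and holds for all procedures was known for two nonexpansive estimators, let alone for two projections.

### 2.4. *Remarks*

Our proof draws on the following known ideas.

- Priors whose marginals are close, but whose Bayes rules are far apart, yield regret lower bounds in empirical Bayes theory [19].
- A spike below the detection threshold cannot be detected consistently [16,18]. The likelihood ratio is a spherical spin glass partition function, which can be analyzed through a saddle point [1,12,13]. We prove the estimates that we need from eigenvalue rigidity [9] and a loop equation [11].
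- The upper bound of Section 4.1 combines the randomization device of [15], exponential weighting [8,14], and a classical property of projections [4]. It is included for comparison.

The new step is to restrict the spiked likelihood to a random subspace whose dimension is proportional to the size of the matrix. We then show that the resulting Bayes rules are close to projections onto convex sets.

## 3. Two constraint sets that are costly to aggregate

### 3.1. *Introduction*

We shall construct two priors with three properties. They cannot be told apart reliably from $y$. Their Bayes rules differ by a vector of squared norm of order $k\asymp n^{1/4}$. Finally, each Bayes rule is within $o(\sqrt k)$ of a projection. An oracle which knows the prior then gains an amount of order $k$ over every estimator.

Throughout this section, $n$ is sufficiently large and

$$\delta=1/20,\qquad N=\lfloor\delta^2n\rfloor,\qquad k=\delta n^{1/4},\qquad r=\sqrt{2n}.\tag{3.6}$$

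Thus $N\asymp n\asymp k^4$. The symbols $o$, $O$, and $\asymp$ refer to $n\to+\infty$ and are uniform in all other variables. A probability is *negligible* if it is $O(n^{-p})$ for every $p>0$.

We use two published results. The first is the Chevet–Gordon inequality [10] combined with Gaussian concentration. If $\Gamma$ is a real matrix with $q$ columns and independent $\mathcal N(0,1)$ entries, and $\Theta$ is a fixed matrix with Hilbert–Schmidt norm $\|\Theta\|_{\rm HS}$, then

$$(\forall t>0)\quad\mathsf P\big(\|\Theta\Gamma\|>\|\Theta\|_{\rm HS}+(\sqrt q+t)\|\Theta\|\big)\le e^{-t^2/2}.\tag{3.7}$$

To state the second, let $\mu$ be the semicircle law on $[-2,2]$. Call $W\in\mathbb H_N$, with eigenvalues $(\lambda_i)$, *regular* if

$$\|W\|\le2+N^{-3/5}\quad\text{and}\quad\sup_{t\in\mathbb R}\big|\#\{i\mid\lambda_i\le t\}-N\mu(\left]-\infty,t\right])\big|\le N^{1/100}.\tag{3.8}$$

By Theorem 2.2 in [9], the probability that a GUE matrix is not regular is negligible.

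### 3.2. *Spiked matrices below the detection threshold*

For $\beta\in\left]0,1\right[$, set $z_\beta=\beta+1/\beta=2+(1-\beta)^2/\beta$. The Stieltjes transform of $\mu$ gives

$$\int\frac{\mu(dt)}{z_\beta-t}=\beta,\qquad\int\frac{\mu(dt)}{(z_\beta-t)(z_{\beta'}-t)}=\frac{\beta\beta'}{1-\beta\beta'}.\tag{3.9}$$

Write $G_\beta=(z_\beta-W)^{-1}$ and $e_\beta(W)=\operatorname{tr}G_\beta-N\beta$, and put $B=[1-3/k,\,1-1/(2k)]$.

**Proposition 3.1.** *Let $\beta$ and $\beta'$ lie in $[1-4/k,\,1-1/(4k)]$. For regular $W$, the matrix $G_\beta$ is positive definite, $\|G_\beta\|=O(k^2)$, and the following hold.*

(i) $e_\beta(W)=O(N^{1/100}k^2)=o(N/k)$.

(ii) $\operatorname{tr}(G_\beta G_{\beta'})=(1+o(1))N/(1-\beta\beta')\asymp Nk$.

(iii) *The values of $\log\det G_\beta$ at any two regular matrices differ by $o(k)$.*

*Moreover, if $\beta\in B$ and $W$ is a GUE matrix, then*

(iv) $\mathsf E\big(e_\beta(W)^2\,1_{\{W\text{ regular}\}}\big)\le Ck^4$.

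**Proof.** We have $z_\beta-2\asymp k^{-2}$ and $N^{-3/5}=o(k^{-2})$, which gives the first assertions. For a smooth function $h$ on $I=[-2-N^{-3/5},2+N^{-3/5}]$, integration by parts and (3.8) yield

$$\Big|\operatorname{tr}h(W)-N\int h\,d\mu\Big|\le N^{1/100}\int_I|h'|.$$

Take successively $h(t)=(z_\beta-t)^{-1}$, $h(t)=(z_\beta-t)^{-1}(z_{\beta'}-t)^{-1}$, and $h(t)=\log(z_\beta-t)$. The last integral is then $O(k^2)$, $O(k^4)$, and $O(\log k)$, respectively. In view of (3.9), this proves (i)–(iii).

For (iv), take a smooth $\chi\colon\mathbb R\to[0,1]$ with $|\chi'|\le Ck^2$, equal to $1$ to the left of $2+1/(16k^2)$ and to $0$ to the right of $2+1/(8k^2)$. Set $\Phi=e_\beta\prod_i\chi(\lambda_i)$. The unordered eigenvalues have density $p$ proportional to $\prod_{i<l}(\lambda_i-\lambda_l)^2\exp(-N\sum_i\lambda_i^2/2)$. Integrating $\sum_i\partial_i\big(p\Phi/(z_\beta-\lambda_i)\big)$ over $\mathbb R^N$ gives

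$$\mathsf E\Big(\sum_i\frac{\partial_i\Phi}{z_\beta-\lambda_i}+\Phi\big((\operatorname{tr}G_\beta)^2-Nz_\beta\operatorname{tr}G_\beta+N^2\big)\Big)=0.$$

The quadratic factors as $(\operatorname{tr}G_\beta-N\beta)(\operatorname{tr}G_\beta-N/\beta)$. Hence

$$\mathsf E\Big(\Phi\, e_\beta\big(N(1/\beta-\beta)-e_\beta\big)\Big)=\mathsf E\sum_i\frac{\partial_i\Phi}{z_\beta-\lambda_i}.\tag{3.10}$$

Both integrands are bounded by a power of $N$, so irregular matrices contribute $o(1)$. At a regular matrix, the left integrand is at least $Ne_\beta^2/(2k)$ by (i). The right integrand is $\operatorname{tr}G_\beta^3\le CNk^3$ by (ii). This proves (iv). □

Let $dv$ be the uniform probability on the unit sphere of $\mathbb C^N$. If $W_0$ is a GUE matrix and $v$ is an independent uniform unit vector, the law of $W_0+\beta vv^*$ has density

$$\ell_\beta(W)=\int\exp\big(N\beta\,v^*Wv-N\beta^2/2\big)\,dv\tag{3.11}$$

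with respect to the GUE law. Denote by $D_\beta(W)$ the gradient of $\log\ell_\beta$ at $W$.

**Proposition 3.2.** *Let $W$ be regular and $\beta\in B$. Then the following hold.*

(i) *In an orthonormal eigenbasis of $W$, the matrix $D_\beta(W)$ is diagonal with entries $(1+o(1))/(z_\beta-\lambda_i)$.*

(ii) $|\partial_\beta\log\ell_\beta(W)|\le C\big(k+|e_\beta(W)|/k\big)$.

**Proof.** Let $\zeta>\max_i\lambda_i$ be the solution of $\operatorname{tr}(\zeta-W)^{-1}=N\beta$. By Proposition 3.1(ii), the function $z\mapsto\operatorname{tr}(z-W)^{-1}$ decreases at a rate of order $Nk$ within distance $ck^{-2}$ of $z_\beta$. Proposition 3.1(i) therefore gives

$$|\zeta-z_\beta|\le C|e_\beta(W)|/(Nk)=o(k^{-2}).\tag{3.12}$$

Set $a_i=1/(N\beta(\zeta-\lambda_i))$, $a=\max_ia_i$, and $s^2=\sum_ia_i^2$. Then

$$\sum_ia_i=1,\qquad a=O(k^2/N),\qquad s^2\asymp k/N,\qquad a/s=o(1).$$

Express $v$ in an eigenbasis of $W$ and put $w_i=|v_i|^2$. Under $dv$, the vector $(w_i)$ is uniform on the simplex. Now reweight $dv$ by the integrand of (3.11), which is proportional to $\exp(-\sum_iw_i/a_i)$. Then $(w_i)$ has the law of $(a_iE_i)$ conditioned on $\sum_ia_iE_i=1$, where the $E_i$ are independent standard exponential variables. Let $\overline w_i$ be the mean of $w_i$ under this law, and let $f$ be the density of $\sum_ia_iE_i$. A size-biased exponential variable is the sum of two independent copies. Therefore

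$$\overline w_i=a_i\,\mathsf Ef(1-a_iE_1)/f(1).$$

Since $a^2\le s^2/4$, concavity of the logarithm bounds the modulus of the characteristic function of $f$ as follows:

$$\prod_i(1+a_i^2t^2)^{-1/2}\le(1+s^2t^2/4)^{-2}.$$

By Fourier inversion, $f$ is of class $C^2$ and $\sup|f''|\le Cs^{-3}$. The central limit theorem and dominated convergence also give $sf(1)=(2\pi)^{-1/2}+o(1)$. Taylor's formula now yields

$$\overline w_i/a_i=1-a_if'(1)/f(1)+O(a_i^2/s^2).$$

Multiply by $a_i$ and sum over $i$. Since $\sum_i\overline w_i=\sum_ia_i=1$, we obtain $f'(1)/f(1)=O(a/s^2)=O(k)$. Consequently,

$$\overline w_i/a_i=1+O(ka_i)=1+o(1).\tag{3.13}$$

The matrix $D_\beta(W)$ is $N\beta$ times the reweighted mean of $vv^*$. It is diagonal by invariance under changes of the phases of the $v_i$. Its entries are $N\beta\overline w_i$, so (i) follows from (3.12) and (3.13). Finally,

$$\partial_\beta\log\ell_\beta=N\sum_i\lambda_i\overline w_i-N\beta=N\zeta-\frac1\beta\sum_i\frac{\overline w_i}{a_i}-N\beta=N(\zeta-z_\beta)+O(k),$$

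and (ii) follows from (3.12). □

We now show that spikes with strengths in $B$ cannot be told apart reliably.

**Proposition 3.3.** *Let $\beta$ and $\beta'$ lie in $B$. The probability that $W_0+\beta vv^*$ is not regular is negligible, and $\mathsf E\min\{\ell_\beta(W_0),\ell_{\beta'}(W_0)\}\ge c$.*

**Proof.** For independent uniform unit vectors, $|v^*v'|^2$ has density $(N-1)(1-t)^{N-2}$ on $[0,1]$. Thus

$$\mathsf E\ell_\beta(W_0)^2=(N-1)\int_0^1e^{N\beta^2t}(1-t)^{N-2}dt\le e^2N,$$

and the first claim follows from the Cauchy–Schwarz inequality.

Let $W=W_0+\beta vv^*$, and let $\mathcal A$ be the event that both $W$ and $W_0$ are regular. On $\mathcal A$, eigenvalue interlacing gives

$$(\forall t\in B)\quad 0\le e_t(W)-e_t(W_0)\le\|(z_t-W)^{-1}\|\le Ck^2.$$

The interval $B$ has length at most $3/k$. Propositions 3.2(ii) and 3.1(iv) therefore imply that

$$\mathsf E\Big(1_{\mathcal A}\Big|\log\frac{\ell_{\beta'}(W)}{\ell_\beta(W)}\Big|\Big)\le\int_B\mathsf E\big(1_{\mathcal A}|\partial_t\log\ell_t(W)|\big)dt\le C.$$

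By Markov's inequality, $\ell_{\beta'}(W)/\ell_\beta(W)\ge e^{-4C}$ with probability at least $1/2$. The expectation in the statement equals $\mathsf E\min\{1,\ell_{\beta'}(W)/\ell_\beta(W)\}$, which completes the proof. □

### 3.3. *Constraint set construction*

This subsection is deterministic. Fix a linear map $H\colon\mathbb R^n\to\mathbb H_N$ with adjoint $H^*$, and put $b_j=1-j/k$ for $j\in\{1,2\}$. For a unit vector $\omega\in\mathbb R^n$, let $\Pi_\omega$ be the orthogonal projector onto $\omega^\perp$. When $H\omega$ is regular, set

$$V_\omega=r^{-1}\Pi_\omega H^*,\qquad G_j(\omega)=(z_{b_j}-H\omega)^{-1}.$$

We call $\omega$ *good* if $H\omega$ is regular, if

$$(\forall j\in\{1,2\})(\forall\xi\perp\omega)\quad\big\|G_j(\omega)^{1/2}(H\xi)\,G_j(\omega)^{1/2}\big\|_F\le4\delta r\|\xi\|,\tag{3.14}$$

and if each $A\in\{G_1(\omega),\,G_2(\omega),\,G_1(\omega)-G_2(\omega)\}$ satisfies

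$$\Big|\,\|V_\omega A\|^2-\frac{\|A\|_F^2}{2N}\Big|\le n^{-1/4}\,\frac{\|A\|_F^2}{2N}.\tag{3.15}$$

For good $\omega$, define

$$g_j(\omega)=V_\omega G_j(\omega),\qquad x_j(\omega)=r\omega/2+g_j(\omega).$$

By Proposition 3.1(ii), the traces of $G_1(\omega)^2$, $G_2(\omega)^2$, and $G_1(\omega)G_2(\omega)$ are asymptotic to $Nk/2$, $Nk/4$, and $Nk/3$. Hence

$$\|g_j(\omega)\|^2=(1+o(1))\frac{k}{4j},\qquad\|x_1(\omega)-x_2(\omega)\|^2=(1+o(1))\frac k{24}.\tag{3.16}$$

Our two constraint sets are

$$S_j=\overline{\operatorname{conv}}\,\{x_j(\omega)\mid\omega\text{ is good}\},\qquad j\in\{1,2\},\tag{3.17}$$

with $S_j=\{0\}$ if no vector is good. Both lie in the ball of center $0$ and radius $r$. The next result identifies their projectors.

**Proposition 3.4.** *For every good $\omega$ and every $j\in\{1,2\}$, we have $\|P_{S_j}(r\omega)-x_j(\omega)\|^2=o(k)$.*

**Proof.** Fix $j$ and drop it from the notation. It suffices to prove that, for some $\epsilon_n=o(k)$ and all good $\omega$ and $\omega'$,

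$$Q:=\langle r\omega-x(\omega)\mid x(\omega')-x(\omega)\rangle\le\epsilon_n.\tag{3.18}$$

Indeed, (3.18) then remains true with $x(\omega')$ replaced by $p=P_S(r\omega)\in S$. Adding the inequality $\langle r\omega-p\mid x(\omega)-p\rangle\le0$ gives $\|p-x(\omega)\|^2\le\epsilon_n$.

Write $W=H\omega$, $G=G(\omega)$, and $g=g(\omega)$, and use primes for the same objects at $\omega'$. Put $t=\|\omega'-\omega\|$ and $\xi=r(\omega'-\omega)$. Since $g\perp\omega$, $g'\perp\omega'$, and $\langle r\omega\mid\xi\rangle=-\|\xi\|^2/2$,

$$Q=-\tfrac18\|\xi\|^2-\tfrac12\langle g+g'\mid\xi\rangle+\langle g\mid g-g'\rangle.\tag{3.19}$$

By (3.16), $g$ and $g'$ have norm at most $\sqrt k$. If $\|\xi\|\ge10\sqrt k$, then $Q\le-\|\xi\|^2/8+\sqrt k\|\xi\|+2k\le0$. We may thus assume that $\|\xi\|\le10\sqrt k$.

Proposition 3.1 gives $\operatorname{tr}G\le N$ and $\operatorname{tr}G^2\le Nk$. With the notation $\|A\|_\omega=\|G^{1/2}AG^{1/2}\|_F$, it follows that

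$$|\operatorname{tr}(GW)|\le3N,\qquad\|W\|_\omega\le3\sqrt{Nk}.$$

The same bounds hold at $\omega'$. Let $\Xi=W'-W$. The vector $\omega'-\omega$ is the sum of $-t^2\omega/2$ and of a vector of $\omega^\perp$ of norm at most $t$. By (3.14), $\|\Xi\|_\omega\le4\delta rt+\frac32t^2\sqrt{Nk}$. Since $t\sqrt{Nk}=O(k)=o(r)$, and by symmetry,

$$\max\{\|\Xi\|_\omega,\|\Xi\|_{\omega'}\}\le5\delta\|\xi\|.\tag{3.20}$$

Put $U=G^{1/2}\Xi G^{1/2}$. From $G'^{-1}=G^{-1}-\Xi$ we get $G^{-1/2}(G'-G)G^{-1/2}=(\mathrm{Id}-U)^{-1}U$. This Hermitian matrix is similar to $G'\Xi$, so its Frobenius norm is $\|\Xi\|_{\omega'}$. By the Cauchy–Schwarz inequality,

$$(\forall A\in\mathbb H_N)\quad|\operatorname{tr}((G'-G)A)|\le\|\Xi\|_{\omega'}\|A\|_\omega.\tag{3.21}$$

This estimate involves only $\omega$ and $\omega'$. The directions between them need not be good.

We first bound the last term in (3.19). We have

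$$r(g'-g)=\Pi_\omega H^*(G'-G)+(\Pi_{\omega'}-\Pi_\omega)H^*G'.$$

By (3.14), (3.20), and (3.21), the first summand has norm at most $20\delta^2r\|\xi\|$. Moreover, $\|\Pi_{\omega'}-\Pi_\omega\|\le t$ and $\|H^*G'\|\le|\operatorname{tr}(G'W')|+r\|g'\|\le4N$. Since $N\le\delta^2r^2/2$, we obtain $\|g'-g\|\le22\delta^2\|\xi\|$. Together with (3.16), this gives

$$\langle g\mid g-g'\rangle=\tfrac12\|g-g'\|^2+\tfrac12\big(\|g\|^2-\|g'\|^2\big)\le242\delta^4\|\xi\|^2+o(k).\tag{3.22}$$

For the middle term, observe that

$$\langle g\mid\xi\rangle=\operatorname{tr}(G\Xi)+\tfrac{t^2}2\operatorname{tr}(GW),\qquad\langle g'\mid\xi\rangle=\operatorname{tr}(G'\Xi)-\tfrac{t^2}2\operatorname{tr}(G'W').$$

The function $A\mapsto-\log\det(z_{b_j}-A)$ is convex on $\{A\mid z_{b_j}-A\text{ is positive definite}\}$, and its gradient at $W'$ is $G'$. Proposition 3.1(iii) thus gives

$$\operatorname{tr}(G'\Xi)\ge\log\det G'-\log\det G\ge-o(k).$$

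By (3.20) and (3.21), $\operatorname{tr}(G\Xi)\ge\operatorname{tr}(G'\Xi)-25\delta^2\|\xi\|^2$. Since $3Nt^2\le\frac32\delta^2\|\xi\|^2$, we deduce that

$$-\tfrac12\langle g+g'\mid\xi\rangle\le14\delta^2\|\xi\|^2+o(k).\tag{3.23}$$

Finally, $14\delta^2+242\delta^4<1/8$. Inserting (3.22) and (3.23) into (3.19) proves (3.18). □

### 3.4. *Risk analysis*

For $y\ne0$, write $\omega=y/\|y\|$ and $\beta_j(y)=b_j\|y\|/r$. Define

$$q_j(y)=\varphi_2(y)\,\ell_{\beta_j(y)}(H\omega)=\varphi_2(y)\int\exp\Big(\frac{Nb_j}r\langle H^*(vv^*)\mid y\rangle-\frac{Nb_j^2\|y\|^2}{2r^2}\Big)dv.\tag{3.24}$$

Completing the square shows that $q_j$ is a positive mixture of Gaussian densities with bounded means and covariance $\tau_j\mathrm{Id}$, where $1/\tau_j=1/2+Nb_j^2/r^2<1$. Hence $q_j=\pi_j*\varphi_1$ for a finite positive measure $\pi_j$ with moments of all orders. The posterior mean for the prior proportional to $\pi_j$ is $M_j(y)=y+\nabla\log q_j(y)$, that is,

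$$M_j(y)=\frac y2+\frac{b_j}r\big(\partial_\beta\log\ell_\beta(H\omega)\big)\,\omega+\frac r{\|y\|}V_\omega D_\beta(H\omega),\quad\text{at }\beta=\beta_j(y).\tag{3.25}$$

We now make $H$ random by setting $H\xi=\sum_{i=1}^n\xi_iH_i$, where the $H_i$ are independent GUE matrices. For a fixed unit vector $\omega$, the matrix $H\omega$ is a GUE matrix, independent of the restriction of $H$ to $\omega^\perp$. Therefore

$$\mathsf Q_j(dy,dH)=q_j(y)\,dy\,\mathsf P(dH)$$

is a probability measure with the following description. The vector $y$ has density $\varphi_2$. Given $y$, the matrix $H\omega$ has the spiked law with strength $\beta_j(y)$. Given $y$ and $H\omega$, the restriction of $\sqrt N\,H$ to $\omega^\perp$ has independent $\mathcal N(0,1)$ entries in orthonormal bases.

Let $\mathcal E$ be the set of pairs $(y,H)$ such that $|\,\|y\|-r|\le n^{1/16}$, the vector $\omega$ is good, and (3.15) also holds for the two matrices

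$$A_i=\frac r{\|y\|}D_{\beta_i(y)}(H\omega)-G_i(\omega),\qquad i\in\{1,2\}.$$

**Proposition 3.5.** *For $j\in\{1,2\}$, the probability $\mathsf Q_j(\mathcal E^c)$ is negligible. On $\mathcal E$,*

$$\|P_{S_j}y-M_j(y)\|^2=o(k)\quad\text{and}\quad\|M_1(y)-M_2(y)\|^2\ge k/25.\tag{3.26}$$

**Proof.** The condition on $\|y\|$ fails with negligible probability by Gaussian concentration. When it holds, $\beta_i(y)=b_i+o(1/k)\in B$ for both $i$. By Proposition 3.3, $H\omega$ is then regular except with negligible probability. Condition on such a pair $(y,H\omega)$.

For a matrix $A$ determined by this pair, $\|V_\omega A\|^2$ is distributed as $\|A\|_F^2/(2N)$ times $\chi^2_{n-1}/n$. Thus (3.15) fails with probability at most $2e^{-c\sqrt n}$.

Next, let $G=G_i(\omega)$. The map $\Theta\colon A\mapsto G^{1/2}AG^{1/2}$ on $\mathbb H_N$ satisfies

$$\|\Theta\|_{\rm HS}=\operatorname{tr}G\le N,\qquad\|\Theta\|=\|G\|\le5k^2/4.$$

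By (3.7), except with probability at most $e^{-n/2}$, the norm of $\Theta H$ on $\omega^\perp$ is at most

$$\sqrt N+\tfrac52k^2\sqrt{n/N}=\big(\tfrac72+o(1)\big)\delta\sqrt n\le4\delta r.\tag{3.27}$$

This gives (3.14) and proves the first claim.

Now let $(y,H)\in\mathcal E$. Then $z_{\beta_j(y)}-z_{b_j}=o(k^{-2})$. Proposition 3.2(i) gives $\|A_j\|_F=o(\|G_j(\omega)\|_F)=o(\sqrt{Nk})$. By (3.15), the last term of (3.25) is within $o(\sqrt k)$ of $g_j(\omega)$. The middle term has norm $O(N^{1/100}k/r)=o(1)$ by Propositions 3.2(ii) and 3.1(i). Since $\|y-r\omega\|\le n^{1/16}=o(\sqrt k)$, we obtain

$$\|M_j(y)-x_j(\omega)\|=o(\sqrt k).$$

Projections are nonexpansive, so Proposition 3.4 also yields $\|P_{S_j}y-x_j(\omega)\|=o(\sqrt k)$. In view of (3.16), both assertions in (3.26) follow. □

We can now prove the main result.

**Theorem 3.1.** *There exist $c_0>0$ and $n_0\in\mathbb N$ with the following property. For every $n\ge n_0$, there are nonempty compact convex sets $S_1,S_2\subset\mathbb R^n$ and a random pair $(J,X)\in\{1,2\}\times\mathbb R^n$, independent of $u$ and with $\mathsf E\|X\|^2<+\infty$, such that every estimator $T$ satisfies*

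$$\mathsf E\|T(X+u)-X\|^2\ge\mathsf E\|P_{S_J}(X+u)-X\|^2+c_0n^{1/4}.\tag{3.28}$$

*In particular, $\Delta(n,2)\ge c_0n^{1/4}$.*

**Proof.** Fix $H$ and $T$. The orthogonality property of posterior means gives

$$\sum_{j=1}^2\int\big(\mathsf R(T,x)-\mathsf R(P_{S_j},x)\big)\pi_j(dx)=\sum_{j=1}^2\int\big(\|T-M_j\|^2-\|P_{S_j}-M_j\|^2\big)q_j\,dy.\tag{3.29}$$

Pointwise, we have

$$\sum_jq_j\|T-M_j\|^2\ge\tfrac12\min\{q_1,q_2\}\|M_1-M_2\|^2$$

and $\|P_{S_j}y-M_j(y)\|\le r+\|M_j(y)\|$. By Proposition 3.5, (3.29) is therefore bounded below by

$$\Psi(H)=\int1_{\mathcal E}\Big(\frac k{50}\min\{q_1,q_2\}-\epsilon_n(q_1+q_2)\Big)dy-\sum_{j=1}^2\int1_{\mathcal E^c}\big(r+\|M_j\|\big)^2q_j\,dy,$$

where $\epsilon_n=o(k)$ is deterministic. The function $\Psi$ is measurable and does not depend on $T$.

We average over $H$. Propositions 3.3 and 3.5 give

$$\mathsf E\int1_{\mathcal E}\min\{q_1,q_2\}\,dy\ge c\int_{|\|y\|-r|\le n^{1/16}}\varphi_2(y)\,dy-\mathsf Q_1(\mathcal E^c)\ge c/2.$$

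Since $y-M_j(y)$ is the posterior mean of the noise, Jensen's inequality gives $\int\|y-M_j\|^4d\mathsf Q_j\le\mathsf E\|u\|^4$. Thus $\int(r+\|M_j\|)^4d\mathsf Q_j=O(n^2)$. By the Cauchy–Schwarz inequality, the last sum in $\Psi$ has expectation $o(1)$. Altogether, $\mathsf E\Psi(H)\ge2c_0n^{1/4}$ for some absolute constant $c_0>0$.

The total mass $Z(H)=\pi_1(\mathbb R^n)+\pi_2(\mathbb R^n)$ has expectation $2$. Hence some $H$ satisfies $\Psi(H)\ge c_0n^{1/4}Z(H)$. For this $H$, define the law of $(J,X)$ by $\mathsf P(J=j,\,X\in dx)=\pi_j(dx)/Z(H)$. Dividing (3.29) by $Z(H)$ gives (3.28). The last claim follows because $\mathsf R(P_{S_J},X)\ge\min_j\mathsf R(P_{S_j},X)$. □

**Remark 3.1.** The exponent $1/4$ comes from (3.27). At distance $1/k$ from the detection threshold, the resolvent has norm of order $k^2$. The bound (3.14), which makes the Bayes rule close to a projection, requires $k^2=O(\sqrt N)$.

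## 4. Consequences

### 4.1. *Several constraint sets*

We begin with an upper bound.

**Proposition 4.1.** *For every $\varepsilon>0$ and $m\ge2$, we have $K(\varepsilon,m)\le4(1+1/\varepsilon)\log m$.*

**Proof.** Let $S$ be a nonempty closed convex set and let $t\ge1$. Put $p=P_S(x+u)-x$ and $q=P_S(x+tu)-x$. The inequalities $\langle u-p\mid q-p\rangle\le0$ and $\langle tu-q\mid p-q\rangle\le0$ give $\langle q-tp\mid q-p\rangle\le0$. Hence $(\|q\|-\|p\|)(\|q\|-t\|p\|)\le0$, and so

$$\|P_S(x+tu)-x\|\le t\,\|P_S(x+u)-x\|.\tag{4.30}$$

Let $u'$ be an independent copy of $u$. The vectors $y'=y+\sqrt\varepsilon\,u'$ and $y''=y-u'/\sqrt\varepsilon$ are independent observations of $x$, with noise variances $1+\varepsilon$ and $s^2=1+1/\varepsilon$.

For fixed vectors $p_1,\dots,p_m$, the average with weights proportional to $\exp(-\|y''-p_i\|^2/(4s^2))$ has risk at most $\min_i\|p_i-x\|^2+4s^2\log m$ [8]. Apply this conditionally on $y'$, with $p_i=P_{S_i}y'$. Taking expectations and using (4.30) with $t=\sqrt{1+\varepsilon}$ completes the proof. □

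**Theorem 4.1.** *There exist $c>0$ and $\varepsilon_0>0$ such that, for all $n\ge n_0$, $m\ge2$, and $\varepsilon\in\left]0,\varepsilon_0\right]$,*

$$c\min\big\{n,\;n^{1/4}(\log m)^{3/4}\big\}\le\Delta(n,m)\le\min\big\{n,\;8\sqrt{n\log(m+1)}\big\}\tag{4.31}$$

*and*

$$c\,\varepsilon^{-1/3}\log m\le K(\varepsilon,m)\le4(1+1/\varepsilon)\log m.\tag{4.32}$$

**Proof.** Let $d\ge n_0$ and $1\le b\le\log_2m$ be integers. Take $b$ independent copies of the pair $(J,X)$ given by Theorem 3.1 in dimension $d$. As candidates, use the $2^b$ product sets $S_{j_1}\times\dots\times S_{j_b}$, repeated as needed.

Both the Bayes risk and the risk of the oracle projection add over blocks. Every estimator therefore has average excess risk at least $c_0bd^{1/4}$. Taking $T=\mathrm{Id}$ in (3.28) shows that the average risk of the oracle is at most $bd$. These statements remain true if the signal and the sets are padded with zero coordinates.

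The lower bound in (4.31) follows with $b=\min\{\lfloor\log_2m\rfloor,\lfloor n/n_0\rfloor\}$ and $d=\lfloor n/b\rfloor$. We also obtain

$$K(\varepsilon,m)\ge b\,(c_0d^{1/4}-\varepsilon d).$$

The lower bound in (4.32) follows with $b=\lfloor\log_2m\rfloor$ and $d=\lfloor(c_0/(2\varepsilon))^{4/3}\rfloor$, which is at least $n_0$ for small $\varepsilon$.

The upper bound in (4.32) is Proposition 4.1. The identity estimator gives $\Delta(n,m)\le n$. Now set $L=\log(m+1)$ and suppose that $L\le n$. Add $\mathbb R^n$ to the candidates, so that the smallest risk is at most $n$. Proposition 4.1 gives $\Delta(n,m)\le\varepsilon n+4(1+1/\varepsilon)L$ for every $\varepsilon>0$. The choice $\varepsilon=2\sqrt{L/n}$ completes the proof. □

**Remark 4.1.** Dimension-free oracle inequalities for convex projections thus exist with every leading constant greater than $1$, and not with leading constant $1$. Projections are proximity operators and are nonexpansive, so the lower bounds also apply to those larger classes of denoisers. We have not determined the exact order of $\Delta(n,2)$ between $n^{1/4}$ and $n^{1/2}$.

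### 4.2. *Cones and norm balls*

The obstruction persists for two familiar forms of constraints: finitely many homogeneous linear inequalities, and uniform bounds on the coefficients in a finite frame.

**Proposition 4.2.** *For all large $n$, Theorem 3.1 holds, with a smaller constant, for two polyhedral cones in place of the compact sets. It also holds for the unit balls of two polyhedral norms.*

**Proof.** If nonempty closed convex sets converge to a nonempty set in the Painlevé–Kuratowski sense, their projectors converge pointwise [20]. By nonexpansiveness and dominated convergence, the oracle risk in (3.28) converges as well.

Apply Theorem 3.1 in dimension $n-1$. At the cost of an arbitrarily small error, we may replace $S_1$ and $S_2$ by polytopes with nonempty interior. As $h\to+\infty$, both

$$\operatorname{cone}(S_j\times\{h\})-(0,h)\qquad\text{and}\qquad\operatorname{conv}\big((S_j\times\{h\})\cup(-S_j\times\{-h\})\big)-(0,h-\sqrt h)$$

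converge to $S_j\times\mathbb R$. Use the signal $(X,h)$ for the cones and $(X,h-\sqrt h)$ for the symmetric polytopes. The Bayes risk is unchanged, while the oracle risk increases by $1$ in the limit. For large $h$, the gap is therefore at least $c_0(n-1)^{1/4}-2$. □

### 4.3. *Data-dependent hyperslabs*

A Stein constraint in [5] is a hyperslab whose normal depends on $y$. Its position is given by an estimate of $\langle\overline x\mid\nu(y)\rangle$, where $\nu(y)$ is the unit normal. For the componentwise nonlinearities and i.i.d. wavelet coefficients considered there, the width stays bounded as the sample size grows. For general nonexpansive nonlinearities, no method can position such a hyperslab with bounded mean square error.

**Proposition 4.3.** *For every $n\ge n_0$, there is a nonexpansive map $\psi\colon\mathbb R^n\to\mathbb R^n$ with the following property. Let $\nu=\psi/\|\psi\|$, with $\nu=0$ where $\psi$ vanishes. Then every Borel function $\eta\colon\mathbb R^n\to\mathbb R$ satisfies*

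$$\sup_{x\in\mathbb R^n}\mathsf E\big|\eta(x+u)-\langle x\mid\nu(x+u)\rangle\big|^2\ge c_0n^{1/4}.$$

**Proof.** Take the sets of Theorem 3.1 and put $\psi=P_{S_1}-P_{S_2}$. This map is nonexpansive because each $2P_{S_j}-\mathrm{Id}$ is. Define

$$T(y)=P_{S_1}y+\big(\eta(y)-\langle P_{S_1}y\mid\nu(y)\rangle\big)\nu(y).$$

The vectors $T(y)$, $P_{S_1}y$, and $P_{S_2}y$ have the same component orthogonal to $\nu(y)$. Hence

$$\|T(y)-x\|^2\le\min_j\|P_{S_j}y-x\|^2+|\eta(y)-\langle x\mid\nu(y)\rangle|^2.$$

Take $x=X$ and $y=X+u$, and apply (3.28). □
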